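# Predicting the limit of the EM algorithm for label shift is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under label shift, the target label distribution is commonly estimated with the expectation maximisation (EM) algorithm, known elsewhere as the Richardson–Lucy or EMML algorithm. If several label distributions fit the target feature distribution exactly, the algorithm converges to one of them, and it is a long-standing question which one. We show that even a crude prediction of the limit is PSPACE-hard, although the log-likelihood is concave. This holds for the default initialisation and for exact fits that form a single line segment. Moreover, the limit can depend on the initialisation through an arbitrary Boolean function. In the opposite direction, we show for general label spaces that under bounded dependence between features and labels, the limit is close to the Kullback–Leibler projection of an early iterate. The error bound is independent of dimension and conditioning. For finite spaces it yields a polynomial-time algorithm whenever the dependence is polynomially bounded.

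## 1. Introduction

A classifier or regression model usually needs to be corrected when the label distribution changes between training and deployment. If only features are observed after deployment, the new label distribution must be inferred from them. The standard method under label shift is the EM algorithm of Saerens et al. [18]. The same iteration is used for deblurring (Richardson [16], Lucy [13]) and in emission tomography (Vardi et al. [22]).

Tasche [20] formulated the algorithm for general label spaces. There, many label distributions may reproduce the target feature distribution exactly. In his Section 3.5 he observed that the result then varies markedly with the initialisation, and that the quality of the fit does not help to choose between the results. He suggested the computational and convergence properties of the algorithm as topics for further research.

The underlying question is which exact fit the algorithm selects. On finite spaces, convergence has been known since Csiszár and Tusnády [7] and Vardi et al. [22]. For continuous models see Resmerita et al. [15], Chae et al. [4] and Pouchol and Verdier [14]. Two close relatives of EM, iterative proportional fitting and SMART, converge on finite spaces to the solution nearest to the starting point in Kullback–Leibler divergence (Csiszár [6], Byrne [2]). Byrne [3] lists the corresponding characterisation for EM as an open question. In machine learning, such a selection rule is called implicit bias (Gunasekar et al. [11], Dauber et al. [8]).

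The contributions of this paper are the following:

- Proving that it is PSPACE-hard to predict the EM limit, and that its dependence on the initialisation can follow any prescribed Boolean pattern (Theorem 3.2 below).
- Deducing that no efficiently evaluable criterion, convex or not, characterises the limit unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$ (Corollary 3.3 below). In this sense Byrne's question has a negative answer.
- Locating the limit, for general label spaces with bounded dependence, at a polynomial rate that is unaffected by ill-posedness (Theorem 3.5 and Corollary 3.6 below).

The closest earlier hardness results concern the simplex method (Adler et al. [1], Fearnley and Savani [10]), the $k$-means method (Roughgarden and Wang [17]) and online gradient descent (Chatziafratis et al. [5]). We borrow from them the idea of making an algorithm carry out a space-bounded computation. Those algorithms make discrete choices or are driven by a stream of examples. The EM algorithm iterates one fixed rational map and converges to the maximum of a concave function, so a different mechanism is needed.

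Section 2 describes the setting. Section 3 presents the results and Section 4 concludes the paper. Appendix A constructs a dynamical system that evaluates quantified Boolean formulae. Appendix B contains the remaining proofs.

## 2. Label distribution estimation under label shift

### 2.1. Setting

We follow the notation of Tasche [20].

- The source distribution $P$ is a joint distribution of a feature variable $X$ and a label variable $Y$, with values in measurable spaces $\Omega_X$ and $\Omega_Y$. Integrals and norms of functions on $\Omega_X$ or $\Omega_Y$ refer to the marginals $P_X$ and $P_Y$. For densities we write $\mathrm{KL}(g\,\|\,g')=\int g\log(g/g')$.
- The target feature distribution is given by a density $h>0$ with respect to $P_X$.
- An *exact fit* is a $P_Y$-density $g$ with $E_P[g(Y)\mid X]=h(X)$. The set $\mathcal E$ of exact fits is convex and closed in $L^1(P_Y)$.
- The EM algorithm starts from a density $g_0>0$, by default $g_0=1$, and computes

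$$h_n=E_P[g_n(Y)\mid X=\cdot],\quad u_n=\frac h{h_n},\quad r_n=E_P[u_n(X)\mid Y=\cdot],\quad g_{n+1}=g_nr_n.\tag{1}$$

**Assumption 2.1.** $P$ has a density $\varphi$ with respect to $P_X\otimes P_Y$ such that $\kappa^{-1}\le\varphi\le\kappa$ for some $\kappa\ge1$. Moreover, $\mathrm{KL}(g\,\|\,g_0)\le L$ for some $g\in\mathcal E$ and some $1\le L<\infty$.

Under this assumption, $h$ and $h_n$ take values in $[\kappa^{-1},\kappa]$, while $u_n$ and $r_n$ take values in $[\kappa^{-2},\kappa^2]$.

On finite spaces, put $K(y,x)=P[X=x\mid Y=y]$, $\nu(x)=h(x)P[X=x]$ and $q_n(y)=g_n(y)P[Y=y]$. The exact fits then correspond to the non-negative solutions of $qK=\nu$, and (1) reads

$$q_{n+1}(y)=q_n(y)\,r_n(y),\qquad r_n(y)=\sum_xK(y,x)\frac{\nu(x)}{(q_nK)(x)}.\tag{2}$$

An *instance* consists of finite spaces and strictly positive rational $P$, $\nu$ and $g_0$, written in binary, such that an exact fit exists. Every instance satisfies Assumption 2.1, with $L$ and $\log\kappa$ polynomial in its length.

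### 2.2. Linking the iterates and the exact fits

The following facts are auxiliary. Statements (i) and (ii) are classical, as is (iii) for finite spaces [7, 22].

**Proposition 2.2.** *Under Assumption 2.1, let $\varepsilon_n=\mathrm{KL}(h\,\|\,h_n)$. Then:*

*(i) $\mathrm{KL}(g\,\|\,g_{n+1})\le\mathrm{KL}(g\,\|\,g_n)-\varepsilon_n$ for all $g\in\mathcal E$.*

*(ii) $\mathrm{KL}(g_{n+1}\,\|\,g_n)\le\varepsilon_n-\varepsilon_{n+1}$. Together with (i), this gives $\sum_n\varepsilon_n\le L$ and $\varepsilon_n\le L/(n+1)$.*

*(iii) There is $g_\infty\in\mathcal E$ with $\mathrm{KL}(g_\infty\,\|\,g_n)\to0$.*

See Appendix B for a proof. On finite spaces we write $q_\infty$ for the limit of $q_n$.

**Problem 1.** Given an instance, determine $q_\infty$ up to a prescribed error.

If the exact fit is unique, linear programming solves Problem 1 in polynomial time. The simplest remaining case is that $\mathcal E$ is a line segment.

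## 3. The exact fit selected by the EM algorithm

### 3.1. Hardness of Problem 1

**Definition 3.1.** Let $\psi(\xi,w)$ be a Boolean circuit of size $|\psi|\ge2s$. Its inputs are an integer $0\le\xi<2^s$ and a word $w\in\{0,1\}^s$, where $s\ge1$. For fixed $\xi$, put

$$\mathrm{val}(w)=\psi(\xi,w)\ \text{ if }|w|=s,\qquad \mathrm{val}(w)=\mathrm{NOR}\bigl(\mathrm{val}(w0),\mathrm{val}(w1)\bigr)\ \text{ if }|w|<s.$$

Denote the value of the empty word by $F_\psi(\xi)$.

For even $s$, $F_\psi(\xi)$ is the truth value of $\forall w_1\exists w_2\cdots\forall w_{s-1}\exists w_s\,\psi(\xi,w)$. Hence deciding whether $F_\psi(0)=1$ is PSPACE-complete (Stockmeyer and Meyer [19]).

**Theorem 3.2.** *From $\psi$ one can construct in polynomial time finite spaces, strictly positive rational $P$ and $\nu$, and two labels $a$ and $y^*$ with the following properties:*

*(i) The exact fits form a line segment. Its end points $q^{[0]}$ and $q^{[1]}$ satisfy $q^{[0]}(a)=0$ and $q^{[1]}(a)\ge1-2^{-s}$.*

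*(ii) For every integer $0\le\xi<2^s$, the EM algorithm started from the density $g_0$ proportional to $1+4^{-s}\xi\,\mathbf 1_{\{y^*\}}$ satisfies*

$$\sum_y\bigl|q_\infty(y)-q^{[F_\psi(\xi)]}(y)\bigr|\le2^{-s}.$$

See Appendix B for a proof. It has three ingredients.

1. Labels that share a feature compete for its target probability. If their masses are widely separated, the influence runs almost entirely from heavy labels to light ones. Such one-way competition suffices to evaluate $F_\psi(\xi)$ (Appendix A).
2. The answer is then held by labels of negligible mass. To transfer it, we use three labels such that the row of $K$ for $a_1$ is the average of the rows for $a_0$ and $a_2$. The ratio $q_n(a_0)q_n(a_2)/q_n(a_1)^2$ never increases. Slow changes hardly affect it, whereas one abrupt step makes it permanently small. The computation causes such a step exactly if $F_\psi(\xi)=1$.
3. A further label holds almost all the mass during the computation. Afterwards it passes this mass on to $a_0$, $a_1$ and $a_2$.

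**Corollary 3.3.** *Consider instances with $g_0=1$ whose exact fits form a line segment.*

*(i) Given a label $a$, it is PSPACE-hard to distinguish $q_\infty(a)\le0.01$ from $q_\infty(a)\ge0.99$.*

*(ii) Let $\Phi(P,\nu,q)$ be a rational-valued function computable in polynomial time, and let $p$ be a polynomial. Suppose that for every such instance, of length $\ell$ say, there are exact fits of length at most $p(\ell)$, and that all minimisers of $\Phi$ among them are within $\ell^1$-distance $1/2$ of $q_\infty$. Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.*

*Proof.* For (i), add dummy variables so that $s\ge8$ is even, and apply Theorem 3.2 with $\xi=0$. In (ii), a minimiser $q$ can be found by binary search with an NP oracle. It satisfies $|q(a)-q_\infty(a)|\le1/4$ and so decides the problem in (i). ∎

**Remark 3.4.**

- Theorem 3.2 also has consequences that need no complexity assumption. Take $s$ even and $\psi$ independent of $w$, so that $F_\psi$ is an arbitrary Boolean function. While one initial weight varies by a factor below $1+2^{-s}$, the limit switches between two almost disjointly supported distributions in any prescribed pattern of length $2^s$.
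- The result carries over to regression with categorical features, as in Section 3.5 of [20]. Replace the labels with disjoint short intervals on which $Y$ is uniform, placing the interval for $a$ near $1$ and all others near $0$. The densities $g_n$ stay constant on each interval and evolve as before. It is therefore PSPACE-hard to tell whether the limiting target mean of $Y$ is near $0$ or near $1$.

### 3.2. Solving Problem 1 by assuming bounded dependence

In the instances of Theorem 3.2, $\kappa$ is exponentially large. We now show that hardness requires a large $\kappa$.

Let $\pi_n$ be the minimiser of $\mathrm{KL}(\cdot\,\|\,g_n)$ over $\mathcal E$. The minimum is at most $L$ by Proposition 2.2. By Theorems 2.1 and 2.2 of Csiszár [6], $\pi_n$ exists, is unique and satisfies

$$\mathrm{KL}(g\,\|\,g_n)\ge\mathrm{KL}(g\,\|\,\pi_n)+\mathrm{KL}(\pi_n\,\|\,g_n),\qquad g\in\mathcal E.\tag{3}$$

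**Theorem 3.5.** *There is an absolute constant $c$ such that under Assumption 2.1, for arbitrary feature and label spaces,*

$$\|\pi_n-g_\infty\|_1\le(2\kappa L)^c\,n^{-1/16}\qquad\text{for all }n\ge1.$$

No such bound holds for $\|g_n-g_\infty\|_1$. If $\varphi$ is close to $1$, the iterates move arbitrarily slowly. The theorem says that the choice among the exact fits is nonetheless nearly complete after polynomially many steps. We make no claim that the exponent is optimal.

**Corollary 3.6.** *Problem 1 can be solved with $\ell^1$-error $\epsilon$ in time polynomial in $\kappa$, $1/\epsilon$ and the length of the instance. In particular, for fixed $\epsilon$ it can be solved in exponential time.*

See Appendix B for proofs of both results. By Corollary 3.3, $\kappa$ cannot be dropped from the running time unless $\mathrm P=\mathrm{PSPACE}$.

## 4. Concluding remarks

We have shown that one unidentified parameter suffices to make the limit of the EM algorithm PSPACE-hard to predict. If the dependence between features and labels is polynomially bounded, the limit can be computed by polynomially many EM steps followed by one projection.

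The hard instances are worst cases. They contain exponentially small probabilities, and the selection takes exponentially many steps. They do not show that early-stopped EM behaves badly on typical data. They do show that a general selection principle cannot be expected from the algorithm. Where one is wanted, it should be imposed explicitly, for instance by using $\pi_0$.

Two questions remain open. The exact complexity of Problem 1 lies between PSPACE and exponential time, and we have not determined it. Our construction also needs a growing number of feature categories, so the case of a fixed number is not settled.

## Appendix A. Networks of competing labels

### A.1. Cells and stopwatches

Fix $\psi$. Let $M$ be a power of $2$ and put

$$\eta=M^{-1},\qquad W=M^2,\qquad N=M^4,\qquad f=M^{-10}.$$

Here and in the proof of Theorem 3.2, the constants in $O(\cdot)$ are independent of $M$ and $\xi$, and are at most $2^{\mathrm{poly}(|\psi|)}$. All estimates hold once $\log_2M$ exceeds a fixed polynomial in $|\psi|$. We take $\log_2M$ to be such a polynomial.

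A *network* consists of cells $0,\dots,J$, rational weights $\alpha_{jk}\ge0$ for $k<j$, and initial values $z_j(0)\in[f,1]$. One cell is called the *trigger*, and the others are *ordinary*. Put $f_j=0$ for the trigger and $f_j=f$ otherwise. A *run* is a family of positive numbers $z_j(n)$, $0\le n\le N$, such that

$$z_j(n+1)=\frac{z_j(n)}{z_j(n)+D_j(n)}+f_j+e_j(n)z_j(n),\qquad D_j=\sum_{k<j}\alpha_{jk}z_k,\qquad|e_j(n)|\le f^2.\tag{4}$$

By induction, $z_j\le2$. Writing $z'$ for the value one step later, every ordinary cell therefore satisfies

$$\Bigl|z'-\frac z{z+D}-f\Bigr|\le2f^2\qquad\text{and}\qquad z\ge f/2.\tag{5}$$

Cell $0$ is ordinary and starts at $1$, so that $1\le z_0\le1+2f$. A cell is *on* if $z\ge1/2$ and *off* if $z\le5f$.

**Lemma A.1.** *Consider an ordinary cell, a number $a\ge0$ and times $l\le n$. The hypotheses on $D$ refer to the times $l,\dots,n-1$.*

*(i) If $D\le a$, then $z(n)\ge1-a-\eta$, provided that $n-l\ge W$ or that $z(l)$ satisfies this bound.*

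*(ii) If $D\ge a$, then $z(n)\le(1-a)_++\eta$, with the same proviso.*

*(iii) If $D\ge2$ and $n-l\ge11\log_2M$, then the cell is off at time $n$.*

*Proof.* We use (5) and the monotonicity of $z\mapsto z/(z+a)$.

(i) We may assume $c=1-a-\eta>0$. Then $z'\ge\min(z,c)/(1-\eta)$, and $(f/2)(1-\eta)^{-W}\ge1$.

(ii) Let $c=(1-a)_++\eta$ and $\bar z=\max(z,c)$. Then $z'\le\bar z/(1+\eta)+2f\le(1-\eta/2)\bar z$, and $2(1-\eta/2)^W\le\eta$.

(iii) Here $z'\le z/2+2f$, so $z(n)\le2M^{-11}+4f$. ∎

A *stopwatch* is an ordinary cell with initial value at most $2fN$ and with $D=z_0$ or $D=z_0+2z_k$. In the second case, $k$ is its *reset cell*. Its *reading* is $\tau=z/(fN)$.

**Lemma A.2.** *For a stopwatch and times $l\le n$:*

*(i) $\tau(n)\le\tau(l)+(n-l)/N+\eta$.*

*(ii) $\tau(n)\ge\tau(l)+(n-l)/N-\eta$ if there is no reset cell, or if it is off at times $l,\dots,n-1$.*

*(iii) $\tau(n)\le\eta$ if the reset cell is on at times $n-W,\dots,n-1$.*

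*Proof.* Since $D\ge1$, (5) gives $\tau'\le\tau+(1+2f)/N$. This proves (i) and $\tau\le4$. In (ii) we have $z+D\le1+5fN$, hence $\tau'\ge\tau-20fN+(1-2f)/N$. The claim follows because $20fN^2+2f\le\eta$. Statement (iii) follows from Lemma A.1(iii). ∎

### A.2. Evaluating a quantified formula

The use of iterated tent maps below is familiar from the theory of ReLU networks, see for instance Telgarsky [21].

**Proposition A.3.** *One can construct in polynomial time a network with weights at most $M^7$ and with $J$ polynomial in $|\psi|$ and independent of $M$. Cell $J$ is ordinary, and the trigger has weight $1/8$ on cell $0$. One cell $y^*$ starts at $(1+4^{-s}\xi)fN$, and nothing else depends on $\xi$. In every run:*

*(i) The value of the trigger at time $n$ is at least $16^{-n}f$.*

*(ii) If $F_\psi(\xi)=0$, then cell $J$ is always on.*

*(iii) If $F_\psi(\xi)=1$, there is $n_1\le N/100$ such that cell $J$ is on at all times $n\le n_1$ and off at time $n_1+21\log_2M$.*

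*Proof.* We add cells one at a time. Each $D$ is a combination of earlier values and readings with coefficients $O(1)$. As $1/(fN)=M^6$, the weights are at most $M^7$. Unless stated otherwise, stopwatches start at $f$ and other cells at $1$. Write $t=n/N$.

*Step 1: Piecewise linear functions.* Say that a value or reading *tracks* a function $\chi$ if $\chi$ has Lipschitz constant $O(1)$ and the value or reading equals $\chi(t)+O(\eta)$ after the first $O(W)$ steps. If $D$ tracks $\chi$, then the cell tracks $(1-\chi)_+$, by Lemma A.1(i) and (ii) and $W/N\le\eta$. Each new cell increases the error and Lipschitz constants by a factor at most exponential in $s$. Hence these constants remain within the $O(\cdot)$ convention.

Let $\tau$ be the reading of a stopwatch without reset. It tracks $t$. A cell with $D=\tau$ has a value $\bar z$ that tracks $1-t$. Let $y^*$ be a second stopwatch without reset, with the stated initial value. Its reading $\tau^*$ tracks $1+4^{-s}\xi+t$. Put

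$$\theta=2^{-s}(\xi+\tfrac12),\qquad c=2+2^{-s}-\tfrac12 4^{-s}.$$

A cell with $D=(\tau^*+\bar z)/c$ tracks $2^{-s}(1-\theta)/c$. A further cell with weight $2^sc$ on this one tracks the constant $\theta$.

If a function $\chi$ with values in $[0,1]$ is tracked, four more cells track in turn $1-\chi$, $(1-2\chi)_+$, $(2\chi-1)_+$ and $T(\chi)=1-|2\chi-1|$. So we can track iterates $T^k(t)$ and $T^k(\theta)$ of the tent map.

*Step 2: Logic.* A cell with $D=4(z_k+z_l)$ is a NOR gate. By Lemma A.1, it is off if one input was on during the last $W$ steps, and on if both were off. NOT is the case $k=l$. We build AND as the NOR of two NOT gates. It is off whenever one input was off during the last $2W$ steps, whatever the other input does.

Let $v$ be a non-negative combination of values and readings. A *comparator* for $v$ with thresholds $0<c_1<c_2$ consists of two cells. The first has $D=v/c_2$ and starts at $f$. The second, its output, has weight $\Gamma=3c_2/(c_2-c_1)$ on the first. We shall always have $\Gamma=O(1)$.

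If $v\ge c_2$ during the last $2W$ steps, the first cell was at most $\eta$ during the last $W$ steps, so the output is on. If instead $v\le c_1$, the first cell was at least $3/\Gamma-\eta$, so the output is off.

*Step 3: A clock.* Let $m=3s+10$ and $\Delta=2^{-m}$. *Phase* $p$ consists of the times with $p\Delta\le t<(p+1)\Delta$. Let $d(t)$ be the distance from $t$ to $\Delta\mathbb Z$. The bits $\mathbf 1\{T^k(t)>1/2\}$, $0\le k<m$, are the Gray code of $p$ whenever $d(t)>0$. Moreover,

$$|T^k(t)-\tfrac12|\ge d(t)\ \text{ for }k<m,\qquad T^{m+1}(t)=2d(t)/\Delta.$$

Comparators with thresholds $1/2\pm\Delta/16$ therefore display this code whenever $d(t)\ge\Delta/8$. Applied to $T^k(\theta)$, $k<s$, such comparators display the Gray code of $\xi$. By Step 2, any circuit of polynomial size in $(p,\xi)$ can be implemented, with correct output whenever $d(t)\ge\Delta/7$.

The *strobe* is a comparator for $T^{m+1}(t)$ with thresholds $1/2$ and $3/5$. After the first $O(W)$ steps, it is off if $d(t)\le\Delta/5$ and on if $d(t)\ge\Delta/3$.

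Call a cell a *pulse train* for a set $H$ of positive phases if it is off throughout every phase $p\ge1$ outside $H$, and on during the middle fifth of every phase in $H$. Suppose that a cell displays $\mathbf 1_H(p)$ whenever $p\ge1$ and $d(t)\ge\Delta/6$. Then its AND with the strobe is a pulse train for $H$. Indeed, in a phase outside $H$, the strobe was off during the last $2W$ steps if $d(t)\le11\Delta/60$, and otherwise the other input was. In the middle fifth of a phase in $H$, both inputs were on during the last $2W$ steps.

*Step 4: The tree.* Assign the block of phases $1,\dots,8^s$ to the empty word. Assign the sixth and seventh eighths of the block of $w$ to $w0$ and $w1$. Let $p(w)$ be the last phase of the block of $w$. For $|w|=k$, the $s$ octal digits of $p(w)-1$ are $5+w_1,\dots,5+w_k,7,\dots,7$. So a small circuit recognises these phases and recovers $w$.

By downward induction on $k$ we construct a pulse train $G_k$ for

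$$H_k=\{p(w):|w|=k,\ \mathrm{val}(w)=1\}.$$

Step 3 provides $G_s$. Given $G_{k+1}$, add a stopwatch with reset cell $G_{k+1}$. Put $\ell=8^{s-k-1}\Delta$ and let $|w|=k$.

- If $\mathrm{val}(w)=1$, both children have value $0$, and $G_{k+1}$ is off throughout the block of $w$. By Lemma A.2(ii), the reading is at least $7\ell-\eta$ during phase $p(w)$.
- If $\mathrm{val}(w)=0$, the reading is at most $\eta$ at the midpoint of phase $p(w0)$ or $p(w1)$, by Lemma A.2(iii). By Lemma A.2(i), it is at most $3\ell+2\eta$ during phase $p(w)$.

A comparator with thresholds $4\ell$ and $6\ell$ thus displays $\mathrm{val}(w)$ in phase $p(w)$ whenever $d(t)\ge\Delta/7$. Form its AND with the circuit that recognises the phases $p(w)$ with $|w|=k$, and then with the strobe. The result is $G_k$.

*Step 5: Holding the answer.* We have $H_0=\{8^s\}$ if $F_\psi(\xi)=1$, and $H_0=\emptyset$ otherwise. Let $\tilde\tau$ be the reading of a stopwatch with reset cell $G_0$. Let $R$ be the output of a comparator for $v=\tilde\tau+\bar z$ with thresholds $1-4\Delta$ and $1-2\Delta$. Put $n_-=8^s\Delta N$ and $n_+=n_-+\Delta N\le N/512$.

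Since $\tau\le t+2\eta$, Lemma A.1(i) with $l=0$ gives $\bar z\ge1-t-3\eta$ at all times. Lemma A.2(ii) gives $\tilde\tau\ge t-\Delta-\eta$ for $n\le n_-$, and for all $n$ if $F_\psi(\xi)=0$. At these times $v\ge1-2\Delta$. By Lemma A.1(ii) and (i) with $l=0$, the cell $R$ is on at all these times, starting from time $0$.

If $F_\psi(\xi)=1$, then $\tilde\tau\le t-8^s\Delta+2\eta$ from the midpoint of phase $8^s$ onwards. Then $v\le1-8\Delta+O(\eta)$, and $R$ is off for all $n\ge n_+$.

*Step 6: An abrupt switch.* The trigger starts at $f$ and has $D=z_0/8+4z_R$. By (4), its value $z$ satisfies

$$\tfrac1{16}\le z'/z\le16\ \text{ always},\qquad z'\le z/2\ \text{ if $R$ is on},\qquad z'\ge\min(2z,\tfrac12)\ \text{ if $R$ is off}.$$

This proves (i). The last cell $J$ has $D=4z$. By Lemma A.1(i), it is on up to and including the first time at which $z>f$. If $F_\psi(\xi)=0$, there is no such time, which proves (ii).

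Let $F_\psi(\xi)=1$. Since $2^{-n_-}16^{\Delta N}\le1$, we have $z\le f$ up to time $n_+$. Also $z(n_+)\ge16^{-n_+}f$. Hence the first time $n_1$ with $z>f$ satisfies $n_+<n_1\le5n_++1\le N/100$. From time $n_1+10\log_2M$ onwards we have $z\ge1/2$. Lemma A.1(iii) now gives (iii). ∎

## Appendix B. Proofs

### Proof of Proposition 2.2

Jensen's inequality gives $\log r_n(Y)\ge E_P[\log u_n(X)\mid Y]$. Multiplying by $g(Y)$ and integrating yields (i). Similarly,

$$\log(h_{n+1}/h_n)\ge E_P[g_n(Y)\log r_n(Y)\mid X=\cdot]/h_n.$$

Multiplying by $h$ and integrating yields (ii).

For (iii) we adapt the Cauchy sequence argument for the Landweber iteration (Hanke et al. [12]). The inequality

$$a\log(a/b)-a+b\ge\frac{(a-b)^2}{2\max(a,b)}\tag{6}$$

implies $\|h-h_j\|_2^2\le2\kappa\varepsilon_j$. Hence for $l>n$,

$$\mathrm{KL}(g_l\,\|\,g_n)\le\sum_{j=n}^{l-1}\int g_l(r_j-1)=\sum_{j=n}^{l-1}\int\frac{(h_l-h_j)(h-h_j)}{h_j}\le4\kappa^2\sum_{j\ge n}\varepsilon_j.$$

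By Pinsker's inequality, $g_n$ converges in $L^1$. The limit lies in $\mathcal E$ because $\varepsilon_n\to0$. Letting $l\to\infty$ and using the lower semicontinuity of KL proves (iii). ∎

### Proof of Theorem 3.2

*Step 1: The instance.* Take the network of Proposition A.3, put $\alpha_{jj}=1$, and define

$$\beta=M^{-40},\quad\mu_j=\beta^{j+2},\quad\sigma=M^{-6}\beta\mu_J,\quad\Lambda=(\log_2M)^3,\quad\gamma=4\Lambda/N.$$

The labels are the cells $0,\dots,J$ and four further labels $a_0,a_1,a_2,b$. We set $a=a_1$. The features are $x_j$ for every cell, $x_j'$ for every ordinary cell, and three further features $x_S,x_D,x_M$. Define a stochastic matrix $K^\circ$ by

$$\begin{aligned}
K^\circ(k,x_j)&=\vartheta_j\alpha_{jk}/\mu_k\quad(k\le j),&K^\circ(j,x_j')&=f\mu_j/\beta,\\
K^\circ(a_i,x_S)&=i\sigma,&K^\circ(a_i,x_M)&=1-i\sigma,\\
K^\circ(b,x_D)&=\gamma,&K^\circ(b,x_M)&=1-\gamma,\\
K^\circ(J,x_S)&=\beta\sigma.
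\end{aligned}$$

Here $\vartheta_j>0$ is chosen such that $\sum_{k\le j}K^\circ(k,x_j)=\mu_j/\beta$. The displayed entries in the row of a cell sum to at most $4\beta$. The remainder of that row is assigned to $x_D$, and all other entries are zero.

For $0\le\lambda\le1$, let $q^\lambda$ give mass $\lambda$ to $a_1$, mass $(1-\lambda)/2$ to each of $a_0$ and $a_2$, and mass $\beta$ to every other label. Its total mass is $Z=1+(J+2)\beta$. The vector $\nu^\circ=q^\lambda K^\circ$ does not depend on $\lambda$, and

$$\nu^\circ(x_j)=\mu_j,\quad\nu^\circ(x_j')=f\mu_j,\quad\nu^\circ(x_S)=\sigma(1+\beta^2),\quad\nu^\circ(x_D)=O(\beta),\quad\nu^\circ(x_M)=1+O(\beta).$$

To obtain strict positivity, let $\omega$ be $f\mu_J/2$ times the least positive entry of $K^\circ$. Put

$$\zeta=\beta\omega^2,\qquad K=(1-\zeta)K^\circ+\zeta/|\Omega_X|,\qquad\nu=q^\lambda K.$$

The initial masses are

$$q_0(j)=\mu_jz_j(0),\qquad q_0(b)=1,\qquad q_0(a_0)=q_0(a_2)=2^{-\Lambda},\qquad q_0(a_1)=\eta2^{-\Lambda}.$$

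Let $P[X=x,Y=y]$ be proportional to $q_0(y)K(y,x)$ with $\xi=0$, and let the target feature distribution be $\nu/Z$. All these numbers are positive rationals computable in polynomial time. For general $\xi$, the vector $q_0$ corresponds to the initial density in the theorem.

The right-hand side $q_nr_n$ of (2) is invariant under scaling of $q_n$ and linear in $\nu$. We may therefore run (2) with the unnormalised $q_0$ and $\nu$. For $n\ge1$ this gives $Z$ times the EM iterates. Every $q_n$ has total mass $1+O(\beta)$.

*Step 2: The exact fits.* If $qK=\nu$, then $q$ has total mass $Z$, and so $qK^\circ=\nu^\circ$. The equations for $x_0,\dots,x_J$ are triangular and force $q(j)=\beta$. The equation for $x_D$ then forces $q(b)=\beta$. The equation for $x_S$ and the total mass give

$$q(a_1)+2q(a_2)=1=q(a_0)+q(a_1)+q(a_2).$$

Thus the non-negative solutions are exactly the $q^\lambda$. This proves (i), with $q^{[i]}=q^i/Z$. By Proposition 2.2, $q_n\to q^\lambda$ for some $\lambda$. It remains to show that $\lambda=F_\psi(\xi)+O(\eta)$.

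*Step 3: The algorithm performs a run.* Let $n^*$ be the first $n$ with $q_n(b)<\eta$, or $N$ if that is smaller. We claim that $z_j(n)=q_n(j)/\mu_j$ satisfies (4) for $n<n^*$.

Let $n<n^*$ and assume the claim at earlier times. Then at time $n$ we have $z_j\le2$ and $z_0\ge1$, and $z_j\ge f/2$ for ordinary cells. In particular, $z_j+D_j\ge f/2$ for all cells. Every column of $K^\circ$ has a positive entry in the row of $b$ or of an ordinary cell. Hence $q_nK^\circ\ge\omega$, and the choice of $\zeta$ gives

$$r_n(y)=\sum_xK^\circ(y,x)\frac{\nu^\circ(x)}{(q_nK^\circ)(x)}+O(\beta).\tag{7}$$

We evaluate the terms of (7).

- We have $(q_nK^\circ)(x_j)=\vartheta_j(z_j+D_j)$. So $x_j$ contributes $(\mu_j/\mu_k)\,\alpha_{jk}/(z_j+D_j)$ to $r_n(k)$. This equals $1/(z_k+D_k)$ for $j=k$ and is at most $2\beta M^{17}$ for $j>k$.
- The feature $x_k'$ contributes $f/z_k$ to $r_n(k)$.
- The feature $x_D$ contributes $O(\beta/(\gamma\eta))=O(\beta M^5)$ to any $r_n(y)$.
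- The feature $x_S$ contributes $iS_n$ to $r_n(a_i)$ and $\beta S_n$ to $r_n(J)$, where

$$S_n=\frac{1+\beta^2}{M^6z_J(n)+\bigl(q_n(a_1)+2q_n(a_2)\bigr)/\sigma}\le4M^4.\tag{8}$$

Therefore (4) holds with $|e_k(n)|=O(\beta M^{17})\le f^2$, as claimed. Continuing the $z_j$ beyond $n^*$ with $e_j=0$ gives a run to which Proposition A.3 applies.

Put $U_n=\nu^\circ(x_M)/(q_nK^\circ)(x_M)$. For $n\le n^*$, the labels $a_0,a_1,a_2,b$ have total mass $1+O(\beta)$, so $1-O(\beta)\le U_n\le1+2\gamma$. By (7), for $n<n^*$,

$$r_n(a_i)=U_n+iS_n+O(\beta),\qquad r_n(b)=(1-\gamma)U_n+O(\beta M^5).\tag{9}$$

In particular, $r_n(a_0)/r_n(b)\ge e^{\gamma/2}$. If $q_n(b)\ge\eta$ held for all $n\le N$, we would get $q_N(a_0)\ge\eta2^{-\Lambda}e^{2\Lambda}>2$, which is impossible. Hence

$$\eta/2\le q_{n^*}(b)<\eta.\tag{10}$$

*Step 4: The case $F_\psi(\xi)=0$.* Cell $J$ is always on, so $S_n\le4M^{-6}$ for $n<n^*$. By (9), the ratios between the masses of $a_0,a_1,a_2$ change by factors $1+O(M^{-2})$ up to time $n^*\le M^4$. Together with (10), this shows that $q_{n^*}(a_0)$ and $q_{n^*}(a_2)$ both equal $1/2+O(\eta)$.

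For $y=b$ and for all cells $y$, we have $\log(1/q_{n^*}(y))=O(N)$, by (5), (10) and Proposition A.3(i). Proposition 2.2(i) now gives

$$-\log(1-\lambda)=\sum_yq^0(y)\log\frac{q^0(y)}{q^\lambda(y)}\le\sum_yq^0(y)\log\frac{q^0(y)}{q_{n^*}(y)}\le O(\eta)+O(\beta N).$$

Hence $\lambda=O(\eta)$.

*Step 5: The case $F_\psi(\xi)=1$.* Take $n_1$ from Proposition A.3 and put $n_2=n_1+21\log_2M$. By (8) and (9), for $n<n^*$ we have $r_n(a_i)\le M^5$. If also $n<n_1$, then $r_n(a_i)\le1+3\gamma$. So for $n\le\min(n_2,n^*)$,

$$q_n(a_i)\le2^{-\Lambda}\,e^{0.12\Lambda}\,2^{105(\log_2M)^2}\le2^{-\Lambda/2}\le\sigma M^{-4}/3.$$

The last inequality holds because $\sigma=M^{-40J-126}$ and $J$ does not depend on $M$. At all these times $q_n(b)\ge1/2$, so (10) forces $n^*>n_2$. Cell $J$ is off at time $n_2$, and (8) yields $S_{n_2}\ge M^4/6$.

Put $I_n=q_n(a_0)q_n(a_2)/q_n(a_1)^2$, so that $I_0=M^2$. The row of $K$ for $a_1$ is exactly the average of the rows for $a_0$ and $a_2$. Hence $2r_n(a_1)=r_n(a_0)+r_n(a_2)$ for all $n\ge0$, and

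$$\frac{I_{n+1}}{I_n}=\frac{r_n(a_0)\,r_n(a_2)}{r_n(a_1)^2}\le\min\Bigl(1,\frac{2r_n(a_0)}{r_n(a_1)}\Bigr).$$

At $n=n_2$ the right-hand side is at most $24M^{-4}$. Thus $I_n\le24\eta^2$ for all $n>n_2$. In the limit, $(1-\lambda)^2/4\le24\eta^2\lambda^2$, so $1-\lambda\le10\eta$. ∎

### Proof of Theorem 3.5

Write $\lesssim$ for an inequality up to a factor $(2\kappa L)^c$ with $c$ absolute, and write $C$ for such factors. Put $\rho_j=r_j-1$. The proof treats $\rho_j-\log r_j\ge0$ as a second-order correction to an entropic update. A similar decomposition is used for diagonal linear networks by Even et al. [9]. The main task is to bound the tail sum of these corrections uniformly.

*Step 1: Reduction.* The integral $\int g\rho_j=\int h(u_j-1)$ has the same value for all $g\in\mathcal E$. Hence for $l>n$,

$$\mathrm{KL}(\pi_n\|g_l)-\mathrm{KL}(g_\infty\|g_l)=\mathrm{KL}(\pi_n\|g_n)-\mathrm{KL}(g_\infty\|g_n)+\sum_{j=n}^{l-1}\int(\pi_n-g_\infty)(\rho_j-\log r_j).$$

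By the definition of $\pi_n$, the difference of the two divergences on the right is at most $0$. Letting $l\to\infty$ and using Pinsker's inequality, we obtain

$$\tfrac12\|\pi_n-g_\infty\|_1^2\le\sum_{j\ge n}\int\pi_n(\rho_j-\log r_j).\tag{11}$$

*Step 2: The factors $r_j$ vary slowly.* Put $v_j=u_j-u_{j+1}$, $A_j=\int g_j\rho_j^2$ and $B_j=\int h_jv_j^2$. Proposition 2.2(ii), Pinsker's inequality and (6) give, for $j,n\ge1$,

$$\|\rho_j\|_\infty\lesssim\|h-h_j\|_1\lesssim j^{-1/2},\qquad\sum_{j\ge n}A_j\lesssim\varepsilon_n\lesssim n^{-1}.\tag{12}$$

We have

$$h_jv_j/u_{j+1}=h_{j+1}-h_j=E_P[g_j(Y)\rho_j(Y)\mid X=\cdot],\qquad\rho_j-\rho_{j+1}=E_P[v_j(X)\mid Y=\cdot].$$

The first identity implies $\|v_j\|_\infty^2\lesssim A_j$. Using both identities, (12) and Jensen's inequality, we get

$$\int g_j\rho_j(\rho_j-\rho_{j+1})=\int\frac{h_jv_j^2}{u_{j+1}}\ge B_j-Cj^{-1/2}A_j,\qquad\int g_j(\rho_j-\rho_{j+1})^2\le B_j.$$

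Expanding the square of $\rho_{j+1}=\rho_j-(\rho_j-\rho_{j+1})$ therefore yields

$$\int g_j\rho_{j+1}^2\le A_j-B_j+Cj^{-1/2}A_j.$$

The left-hand side is at least $(1-\|\rho_j\|_\infty)A_{j+1}$, because $1/r_j\ge1-\rho_j$. Thus

$$B_j\le A_j-A_{j+1}+Cj^{-1/2}(A_j+A_{j+1}).$$

By (12), some integer $n_0\in[n/2,n]$ satisfies $A_{n_0}\lesssim n^{-2}$. Summing from $n_0$ gives

$$\sum_{j\ge n}B_j\lesssim n^{-3/2}.\tag{13}$$

The second identity above also shows that $\|\log r_{j+1}-\log r_j\|_\infty\lesssim B_j^{1/2}$.

*Step 3: Interpolation.* For $j\ge n$, Proposition 2.2(i) gives $\mathrm{KL}(\pi_n\|g_j)\le L$. The negative part of $\pi_n\log(\pi_n/g_j)$ is at most $g_j$. Hence $\int\pi_n|\log(g_{j+k}/g_j)|\le2L+4$ for all $k\ge1$. From

$$k\log r_j=\log\frac{g_{j+k}}{g_j}+\sum_{i=0}^{k-1}(\log r_j-\log r_{j+i})$$

we conclude that

$$\int\pi_n|\log r_j|\lesssim\frac1k+\sum_{i=0}^{k-1}B_{j+i}^{1/2}.$$

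Let $m\ge n$ and $k=\lceil m^{5/8}\rceil\le m$. By (13) and the Cauchy–Schwarz inequality,

$$\sum_{j=m}^{2m-1}\int\pi_n|\log r_j|\lesssim\frac mk+k\,m^{1/2}m^{-3/4}\lesssim m^{3/8}.$$

Moreover, $\rho_j-\log r_j\lesssim\rho_j^2\lesssim j^{-1/2}|\log r_j|$. So the terms with $m\le j<2m$ contribute $\lesssim m^{-1/8}$ to (11). Summing over $m=n,2n,4n,\dots$ completes the proof. ∎

### Proof of Corollary 3.6

Take $L=1+\log(1/\min_yq_0(y))$. By Theorem 3.5, some $n$ polynomial in $\kappa$, $L$ and $1/\epsilon$ ensures $\|\pi_n-g_\infty\|_1\le\epsilon/2$. Put $\delta=\epsilon^2/32$.

One step of (2) at most doubles the distance $\max_y|\log(q(y)/q'(y))|$ between two positive vectors. Also $\kappa^{-2}\le r_j\le\kappa^2$. Floating-point arithmetic with polynomially many bits therefore gives rational approximations of all $\log q_n(y)$ with error at most $\delta$.

In the objective $\sum_yq(y)\log q(y)-\sum_yq(y)\log q_n(y)$, insert these approximations. Replace $t\log t$ on $[0,1]$ by a maximum of polynomially many rational affine functions with uniform error at most $\delta$. Minimising the result subject to $q\ge0$ and $qK=\nu$ is a linear programme of polynomial size.

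Its solution is within $4\delta$ of the minimum of the original objective. By (3) and Pinsker's inequality, its density is within $L^1$-distance $\sqrt{8\delta}=\epsilon/2$ of $\pi_n$. ∎
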